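# The Computational Price of Symmetric Entropic Affinities: A Linear Iteration Lower Bound and P-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric entropic affinities (SEAs), the input graphs of SNEkhorn, are symmetric, doubly stochastic and subject to a perplexity constraint in every row. They are computed by dual ascent, whose steps cost as much as Sinkhorn steps. We prove two worst-case lower bounds for this computation, both for squared Euclidean costs at fixed perplexity ξ.

The first concerns deterministic methods that update all samples in parallel without using their indices, such as gradient ascent, ADAM and L-BFGS from a constant start. For ξ > 2, they need Ω(n/log ξ) sweeps over the cost matrix to find the bandwidths within 2%, or the entries within an additive error of n⁻⁴. The hard dataset is high-dimensional, with distances in a polynomial range. The bound is optimal in n for this class, in which the t-SNE and Sinkhorn affinities take one and polylogarithmically many sweeps respectively.

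The second concerns all algorithms. For integer ξ ≥ 2 and planar data whose distances may span an exponential range, approximating the bandwidths or the cut weights within any polynomial factor is P-hard.

## 1 Introduction

Neighbor embeddings and spectral clustering start by turning pairwise distances into a weighted graph. On parallel hardware, a natural measure of the cost of this step is the number of successive passes over the distance matrix.

**Two inexpensive normalizations.** Entropic affinities [11] give each sample a bandwidth that sets the perplexity of its row. The rows do not interact, so this amounts to $n$ independent scalar equations [20]. Doubly stochastic affinities, which are valued for their behavior under heteroscedastic noise [13], couple the rows. For a Gaussian kernel, however, the symmetric Sinkhorn iteration resolves this coupling quickly [4, 12].

**Their combination.** Van Assel, Vayer, Flamary and Courty [17] merged the two normalizations into one convex program, whose solution is the symmetric entropic affinity. They solve its dual with first-order methods at $O(n^2)$ operations per step, and leave the number of steps unspecified. The solution resembles a scaled Gaussian kernel, so one might hope for a solver that is as fast as symmetric Sinkhorn on every input.

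**Contributions.** We give two obstructions to such a solver.

- In Section 3 we consider synchronous deterministic methods that ignore the indices of the samples. For fixed $\xi>2$ and unrestricted dimension, their worst-case number of sweeps is $\Theta(n)$, even when the costs have a polynomial range.
- In Section 4 we show that at any integer $\xi\ge2$, the bandwidths of a planar dataset can evaluate an arbitrary Boolean circuit. This construction uses exponentially small distances. Unless $\mathsf{NC}=\mathsf P$, it excludes multiplicative approximation in polylogarithmic parallel time with polynomially many processors.

To our knowledge, these are the first lower bounds of either kind for SEAs.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\eta(x)=-x\log x$. As in [17], $\mathrm H(\mathbf p)=\sum_j(\eta(p_j)+p_j)$. A probability vector has Shannon entropy $\mathrm H(\mathbf p)-1$, whose exponential is its perplexity. We set $\mathrm{kl}(x|y)=x\log(x/y)-x+y$, which is at least $(\sqrt x-\sqrt y)^2$. We say that $y$ is within a factor $K$ of $x$ if $x/K\le y\le Kx$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\xi$.

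## 2 Entropic Affinities, Duality and Sweeps

Throughout, $1<\xi<n$, and the cost matrix $\mathbf C$ is symmetric, zero on the diagonal and positive elsewhere. Its *range* $\Delta$ is the ratio of its largest to its smallest off-diagonal entry. In both lower bounds, $C_{ij}=\|\mathbf x_i-\mathbf x_j\|^2$.

**The affinities.** The entropic affinity $\mathbf P^{\mathrm e}$ is row-stochastic, with $P^{\mathrm e}_{ij}\propto e^{-C_{ij}/\varepsilon_i}$ and $\varepsilon_i$ chosen so that row $i$ has perplexity $\xi$. The t-SNE algorithm [19] uses $\overline{\mathbf P^{\mathrm e}}=\frac12(\mathbf P^{\mathrm e}+\mathbf P^{\mathrm e\top})$. The matrix $\mathbf P^{\mathrm{ds}}$ is the doubly stochastic diagonal scaling of $\exp(-\mathbf C/\nu)$. The symmetric entropic affinity $\mathbf P^{\mathrm{se}}$ solves

$$\min_{\mathbf P\ge0}\ \langle\mathbf P,\mathbf C\rangle\quad\text{s.t.}\quad \mathbf P=\mathbf P^\top,\quad \mathbf P\mathbf 1=\mathbf 1,\quad \mathrm H(\mathbf P_{i:})\ge\log\xi+1\ \ \forall i.\tag{SEA}$$

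Self-loops are allowed, as in [17].

**Duality.** The dual function $q(\boldsymbol\gamma,\boldsymbol\lambda)$ is the infimum over nonnegative symmetric matrices of

$$\mathcal L=\langle\mathbf P,\mathbf C\rangle+\sum_i\gamma_i\big(\log\xi+1-\mathrm H(\mathbf P_{i:})\big)+\langle\boldsymbol\lambda,\mathbf 1-\mathbf P\mathbf 1\rangle .$$

For $\boldsymbol\gamma>0$ the infimum is attained at

$$P(\boldsymbol\gamma,\boldsymbol\lambda)_{ij}=\exp\Big(\frac{\lambda_i+\lambda_j-2C_{ij}}{\gamma_i+\gamma_j}\Big).$$

If $(\boldsymbol\gamma^\star,\boldsymbol\lambda^\star)$ maximizes $q$ subject to $\boldsymbol\gamma\ge0$, we call $\boldsymbol\gamma^\star$ the *bandwidths*. All statements below hold for every maximizer.

The next lemma gives the duality of [17] in the form we need. It allows any number of bandwidths to vanish. All proofs are in Appendix A.

**Lemma 1.** *Problem (SEA) has a unique solution $\mathbf P=\mathbf P^{\mathrm{se}}$, and $q$ has a maximizer. Moreover:*

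*(a) If $\gamma_i^\star>0$, then row $i$ has perplexity exactly $\xi$.*

*(b) Let $i\ne j$ and $P_{ii},P_{jj}>0$. Then $P_{ij}>0$ if and only if $\gamma_i^\star+\gamma_j^\star>0$, and in that case*

$$\gamma_i^\star\log\frac{P_{ii}}{P_{ij}}+\gamma_j^\star\log\frac{P_{jj}}{P_{ij}}=2C_{ij}.\tag{KKT}$$

*(c) Let $\mathbf P^\circ$ be feasible with all perplexities equal to $\xi$. For any $\boldsymbol\gamma>0$ and any $\boldsymbol\lambda$, the matrix $\mathbf R=\mathbf P(\boldsymbol\gamma,\boldsymbol\lambda)$ satisfies*

$$\sum_{ij}(\gamma_i+\gamma_j)\,\mathrm{kl}(P_{ij}|R_{ij})\le\sum_{ij}(\gamma_i+\gamma_j)\,\mathrm{kl}(P^\circ_{ij}|R_{ij}).$$

**Sweep algorithms.** In a *sweep algorithm*, each sample $i$ holds a state $\sigma_i$, and all initial states are equal. One sweep performs the simultaneous updates

$$\sigma_i\leftarrow F_t\big(\sigma_i,\ \{\!\{(C_{ij},\sigma_j):j\in[n]\}\!\}\big),\tag{Sweep}$$

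where double braces denote a multiset. The outputs are $\hat\gamma_i=\Phi(\sigma_i)$ and $\hat P_{ij}=\Psi(\sigma_i,\sigma_j,C_{ij})$. The maps $F_t,\Phi,\Psi$ are arbitrary and may depend on $n$ and $\xi$. Memory, precision and local computation are unlimited.

One sweep evaluates the gradient of $q$, a Hessian-vector product, a Sinkhorn update or an exact row-wise solve. A second sweep gives every sample the value of $q$ and all inner products between past iterates and gradients.

The model therefore contains full-gradient ascent, ADAM, L-BFGS with line search and Newton–CG, at no more than two sweeps per evaluation. The starting point may be constant or computed by sweeps, for instance from $\mathbf P^{\mathrm e}$. Coordinate-wise reparametrizations and annealing are also covered. Random initialization, updates in index order and direct linear solves are not.

## 3 A Linear Lower Bound on the Number of Sweeps

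### 3.1 Upper Bounds for Comparison

We first record what sweep algorithms can do. These bounds serve as benchmarks, and we claim no novelty for them.

**Proposition 2.** *There are sweep algorithms that compute:*

*(a) $\mathbf P^{\mathrm e}$ and $\overline{\mathbf P^{\mathrm e}}$ exactly, in one sweep;*

*(b) every entry of $\mathbf P^{\mathrm{ds}}$ within a factor $1+\delta$, in $O(\log^2n+\log(1/\delta))$ sweeps, for squared Euclidean costs, any $\nu>0$ and $\delta\in(0,1)$;*

*(c) $\mathbf P^{\mathrm{se}}$ and a vector of bandwidths exactly, in $n+1$ sweeps.*

Part (c) uses the unlimited local computation of the model. Its role is to show that the next result has the right order in $n$.

### 3.2 A Cycle with One Long Edge

**Theorem 3.** *Let $\xi>2$, let $n$ be large enough in terms of $\xi$, and let $\ell\ge3\log n$. There are $n$ distinct points in $\mathbb R^n$, with $\Delta\le e^{6\ell}$ and $\boldsymbol\gamma^\star>0$, on which every sweep algorithm using at most $n/(50\log_2\xi)$ sweeps makes the following errors.*

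*(i) Some $\hat\gamma_i$ is not within a factor $1.02$ of $\gamma_i^\star$.*

*(ii) Some $\hat P_{ij}$ is not within a factor $e^{\ell/30}$ of $P^{\mathrm{se}}_{ij}$.*

*(iii) If $\ell=3\log n$, then $|\hat P_{ij}-P^{\mathrm{se}}_{ij}|>n^{-4}$ for some $i,j$.*

In particular, no sweep algorithm reaches accuracy $\delta$ in $\mathrm{polylog}(n\Delta/\delta)$ sweeps on all inputs. With $\ell=30\log n$, the range is still polynomial and some entry is wrong by a factor $n$. An implementation spending $\Theta(n^2)$ operations per sweep needs $\Omega(n^3)$ operations at fixed $\xi$.

Since $\boldsymbol\gamma^\star>0$, the instance lies in the regular case of [17], where the closed form is valid and all perplexities equal $\xi$.

**Table 1.** Worst-case sweeps for entrywise relative accuracy $\delta\in(0,1)$, with squared Euclidean costs and fixed $\xi>2$.

| | $\mathbf P^{\mathrm e}$ | $\overline{\mathbf P^{\mathrm e}}$ | $\mathbf P^{\mathrm{ds}}$ | $\mathbf P^{\mathrm{se}}$ |
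|---|---|---|---|---|
| Symmetric | no | yes | yes | yes |
| Doubly stochastic | no | no | yes | yes |
| Row perplexities constrained | yes | no | no | yes |
| Sweeps | $1$ | $1$ | $O(\log^2n+\log\frac1\delta)$ | $\Theta(n)$ |

**The construction.** The dataset has a noisy batch and a clean batch. The noisy samples are mutually equidistant and far from the clean ones. The clean samples are near-duplicate pairs arranged along an even cycle. The noisy batch supplies each clean row with about $\log(\xi/2)$ units of entropy, and the row's own pair supplies about $\log2$. A small remainder must come from the two neighboring pairs.

The weight of a cycle edge depends on its two bandwidths essentially through their sum. Raising and lowering the bandwidths alternately along the cycle therefore has almost no local effect, and the bandwidths are determined by distant information.

We lengthen the cost of one edge by about 5%. The edge weights then alternate around the whole cycle, and the bandwidths drift linearly. A sweep algorithm propagates knowledge of the position of the long edge by at most two pairs per sweep.

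## 4 Symmetric Entropic Affinities Evaluate Circuits

Theorem 3 uses high dimension and a restricted class of algorithms. We now remove both restrictions, at the price of an exponential range and a complexity assumption.

**Replicated lattice points.** Let $\xi\ge2$ be an integer. Let $\mathbf y_1,\dots,\mathbf y_m$ be distinct *sites* of the unit triangular lattice, one of whose generators is $\mathbf e_1=(1,0)$. Two sites are neighbors if they are at distance $1$, and we assume that every site has a neighbor. The *greedy independent set* $I$ is defined recursively: $a\in I$ if and only if no neighbor $b<a$ belongs to $I$.

Given an integer $M$, replace site $a$ by a group $S_a$ of $\xi$ samples,

$$\mathbf y_a+u\,r_a\mathbf e_1\quad(u\in[\xi]),\qquad r_a=2^{-M^2-aM}.$$

Set $T=4M^2\log2$. Define the normalized bandwidth and the cut weight of a group by

$$g_a=\frac T2\max_{i\in S_a}\gamma_i^\star,\qquad W_a=\sum_{i\in S_a,\ j\notin S_a}P^{\mathrm{se}}_{ij}.$$

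**Proposition 4 (The bandwidths compute the greedy independent set).** *There is a constant $A=A(\xi)$ such that, if $M\ge Am^2$, then for every $a$,*

$$|g_a-\mathbb 1_{a\in I}|\le\frac{4m^2}{M}\qquad\text{and}\qquad W_a\asymp\frac{T\,r_a^4}{g_a^2}.$$

A group of $\xi$ samples can reach perplexity $\xi$ on its own, but only with exactly uniform rows. It is cheaper to send a little mass to a neighboring group. The resulting optimality conditions force $g_a+g_b\le1$ for neighbors, and the diameters $r_a$ give earlier groups priority in this competition.

Greedy independent sets encode circuits [2], which gives the second lower bound.

**Theorem 5.** *Fix an integer $\xi\ge2$ and $c>0$. The input is the matrix of squared distances of $n$ distinct points in the plane, with rational entries written in binary. The following tasks are P-hard under logarithmic-space reductions:*

*(i) approximating every coordinate of a vector of bandwidths within a factor $n^c$;*

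*(ii) approximating $\sum_{i\in S,\,j\notin S}P^{\mathrm{se}}_{ij}$ within a factor $n^c$, for a given set $S$ of $\xi$ samples.*

*Unless $\mathsf{NC}=\mathsf P$, neither task can be done in polylogarithmic time with polynomially many processors.*

A cut weight is a value of the quadratic form of the graph Laplacian. Thus even an $n^c$-factor spectral approximation of the Laplacian $\mathbf I-\mathbf P^{\mathrm{se}}$ is P-hard to obtain.

**Remark 6.** Place $m\ge3$ sites consecutively on a line, and take $M\gg m^2$. Then $g_a\approx1$ at odd sites and $g_a\approx0$ at even sites. The proof of Proposition 4 applies unchanged to the labels $2,\dots,m$. Deleting the $\xi$ samples of the first group therefore exchanges the large and small values of $g_a$ along the entire line.

**Related work.** Row-wise entropy constraints were extended to general transport in [18], again with dual ascent or Bregman projections as solvers. Recent lower bounds and sharp rates for Sinkhorn-type scaling [9, 10, 21] concern general matrices with marginal constraints only. On our datasets, the corresponding scaling problem is easy by Proposition 2(b).

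The proof of Theorem 3 borrows two classical ideas: chain-shaped instances for first-order methods [16], and indistinguishability in anonymous networks [1]. Proposition 2(c) adapts the reduction of linear programs by color refinement [8].

P-hardness is classical for linear programming [3] and for maximum flow [6], where exponentially separated numbers also encode the order of the gates. Greedy independent sets are known to remain hard on planar graphs [15]. The new step in Theorem 5 is Proposition 4, which carries out such a simulation using only planar squared distances, unit masses and one fixed perplexity.

## 5 Conclusion

Row-wise perplexity control and doubly stochastic Gaussian scaling each take few sweeps. Their combination takes linearly many in the worst case when $\xi>2$, and is P-hard to approximate multiplicatively at every integer $\xi\ge2$.

These are worst-case results about bandwidths, small entries and small cuts. They do not contradict the experiments of [17], and they do not exclude fast algorithms with constant additive error in the entries. It remains open whether methods outside the sweep model, such as Newton's method with direct linear solves, achieve polylogarithmic parallel time when $\Delta$ is polynomial.

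## A Proofs

### A.1 Proof of Lemma 1

The feasible set is compact, and $\frac1n\mathbf 1\mathbf 1^\top$ is strictly feasible. By Slater's condition, a dual maximizer exists and complementary slackness holds, which gives (a). Moreover, every primal solution minimizes $\mathcal L(\cdot,\boldsymbol\gamma^\star,\boldsymbol\lambda^\star)$.

On symmetric matrices, and up to a term independent of $\mathbf P$,

$$\mathcal L=\tfrac12\sum_{ij}\Big[(2C_{ij}-\lambda_i-\lambda_j)P_{ij}+(\gamma_i+\gamma_j)P_{ij}(\log P_{ij}-1)\Big].\tag{1}$$

This is minimized entry by entry. If $\gamma^\star_i+\gamma^\star_j>0$, then $P_{ij}$ is given by the exponential formula. In particular, $\lambda_i^\star=\gamma_i^\star\log P_{ii}\le0$ when $\gamma_i^\star>0$.

If $\gamma_i^\star=0$, the diagonal term is $-\lambda_i^\star P_{ii}$. Hence $\lambda_i^\star\le0$, with equality if $P_{ii}>0$. If $\gamma_i^\star=\gamma_j^\star=0$ and $i\ne j$, the coefficient of $P_{ij}$ is therefore positive, and $P_{ij}=0$.

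This proves (b). It also determines all off-diagonal entries, so the solution is unique.

For (c), equation (1) shows that every feasible $\mathbf P$ satisfies

$$\langle\mathbf P,\mathbf C\rangle=q(\boldsymbol\gamma,\boldsymbol\lambda)+\tfrac12\sum_{ij}(\gamma_i+\gamma_j)\mathrm{kl}(P_{ij}|R_{ij})+\sum_i\gamma_i\big(\mathrm H(\mathbf P_{i:})-\log\xi-1\big).$$

The last sum is nonnegative for $\mathbf P^{\mathrm{se}}$ and zero for $\mathbf P^\circ$. The claim follows from $\langle\mathbf P^{\mathrm{se}},\mathbf C\rangle\le\langle\mathbf P^\circ,\mathbf C\rangle$. ∎

### A.2 Proof of Proposition 2

(a) The bandwidth and the normalizing constant of row $i$ depend only on the multiset of its costs.

(b) The matrix $\mathbf K=\exp(-\mathbf C/\nu)$ is positive semidefinite with unit diagonal. Let $\mathbf K_k$ be $\mathbf K$ with its diagonal raised to $2^k$. Put $\mathbf Q=\operatorname{diag}(\mathbf u)\mathbf K_k\operatorname{diag}(\mathbf u)$ and $\mathbf r=\mathbf Q\mathbf 1$. The update $u_i\leftarrow u_i/\sqrt{r_i}$ of [12] takes one sweep and produces $Q'_{ij}=Q_{ij}/\sqrt{r_ir_j}$.

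The matrix $\mathbf Q'$ is positive semidefinite and similar to a stochastic matrix, so its spectrum lies in $[0,1]$. It fixes $\sqrt{\mathbf r}$. Its row sums therefore satisfy

$$\mathbf r'-\mathbf 1=(\mathbf I-\mathbf Q')(\sqrt{\mathbf r}-\mathbf 1),\qquad \sqrt{r_i/\max\mathbf r}\le r_i'\le\sqrt{r_i/\min\mathbf r}.$$

Thus the condition $\mathbf r\in[\frac14,4]^n$ is preserved, and under it $\|\mathbf r'-\mathbf 1\|_2\le\frac23\|\mathbf r-\mathbf 1\|_2$.

Start with $k=\lceil\log_2n\rceil$ and $u_i=2^{-k/2}$, so that $\mathbf r\in[1,2]^n$. Whenever $\mathbf r\in[\frac12,2]^n$, decreasing $k$ by one leaves $\mathbf r\in[\frac14,2]^n$, and $O(\log n)$ updates restore the former bounds. We reach $k=0$ after $O(\log^2n)$ sweeps.

From then on $\mathbf u$ converges to the doubly stochastic scaling. Summing a geometric series bounds the remaining change of $\log\mathbf u$ by $O(\|\mathbf r-\mathbf 1\|_2)$. A further $O(\log(n/\delta))$ sweeps suffice.

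(c) Let each state record everything it has received. The partition of the samples by state can only be refined, and it is stable after $n-1$ sweeps. For classes $U,V$ and a value $c$, the relation $\{(i,j)\in U\times V:C_{ij}=c\}$ is then biregular. After two more sweeps, every sample knows the class sizes and all these degrees.

By (1), $q$ is a linear function plus a sum of concave functions of $(\gamma_i+\gamma_j,\lambda_i+\lambda_j)$, each determined by $C_{ij}$. By biregularity and Jensen's inequality, averaging the dual variables within classes does not decrease $q$.

Every sample can thus select the same class-constant maximizer. Section A.1 recovers the off-diagonal entries from it, and the row sums give the diagonal. ∎

### A.3 Proof of Theorem 3

Asymptotics are as $n\to\infty$, uniformly in $\ell\ge3\log n$. Let $\kappa=\lceil\log_2\xi\rceil$, and let $m$ be the largest multiple of $8$ with $2(1+\kappa)m\le n$. There are $m$ clean pairs, indexed cyclically by $a\in[m]$, and $N=n-2m$ noisy samples. Put

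$$\tau=\frac1{10m},\qquad \gamma_a^\circ=1+(-1)^a\tau\Big(a-\frac{m+1}2\Big),\qquad w_a=\exp\Big(-\frac{2\ell}{2-(-1)^a\tau}\Big).$$

Then $|\gamma_a^\circ-1|\le\frac1{20}$ and $e^{-1.01\ell}\le w_a\le e^{-0.99\ell}$. Also

$$\gamma_a^\circ+\gamma_{a+1}^\circ=2-(-1)^a\tau\quad(a<m),\qquad\gamma_m^\circ+\gamma_1^\circ=2+\tau(m-1).$$

**Step 1: a reference matrix.** Define a symmetric matrix $\mathbf P^\circ$ with the following entries:

- $s$ within a clean pair, including the diagonal;
- $sw_a$ between samples of the pairs $a$ and $a+1$ (modulo $m$);
- $0$ between all other clean samples;
- $p$ between a clean and a noisy sample;
- $p'$ between distinct noisy samples, and $d$ on the noisy diagonal.

The row sums equal one if

$$s=\frac{1-Np}{2(1+w_1+w_2)},\qquad d=1-2mp-(N-1)p'.$$

All clean rows are permutations of each other, and so are all noisy rows.

Write $p=x/(N\log n)$ and $p'=y/(N\log n)$. Uniformly for $x,y$ in compact subsets of $(0,\infty)$, we have $s\to\frac12$ and $d\to1$. A clean row has Shannon entropy $\log2+x+o(1)$, which does not depend on $y$. A noisy row has Shannon entropy $\frac{2m}Nx+y+o(1)$.

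By the intermediate value theorem, we can choose $x=\log(\xi/2)+o(1)$ and then $y$ so that both entropies equal $\log\xi$. Since $2m/N\le\log2/\log\xi$, we get $y-x\ge(\log2)^2/\log\xi-o(1)$. Hence $\log(p'/p)\gtrsim1$.

**Step 2: the dataset.** Put $\rho=e^{-2\ell}$ and $G=e^{3\ell}$. The cost between distinct clean samples is $\rho$, $\ell$, $2.4\ell$ or $3\ell$, according to whether their pairs are at cyclic distance $0$, $1$, $2$ or at least $3$. The only exception is between the pairs $m$ and $1$, where the cost is

$$\ell'=\ell\,\frac{2+\tau(m-1)}{2-\tau}\in[\ell,1.06\ell].$$

The cost between two noisy samples is $G\log(d/p')$. Between a noisy and a clean sample it is $\frac G2\log(d/p)$. Thus $\Delta=O(e^{5\ell}\log n)\le e^{6\ell}$.

We check that these are squared distances. Consider the $m\times m$ circulant matrix with entries $1.5\ell$, $\ell$, $0.3\ell$ at cyclic distances $0,1,2$, and zero elsewhere. Its eigenvalues have the form

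$$\ell\,(0.9+2\cos\theta+1.2\cos^2\theta)\ge\ell/15.$$

Lower its diagonal by $\rho/4$, and lower its entries $(1,m)$ and $(m,1)$ by $(\ell'-\ell)/2\le0.03\ell$. The result is positive definite, so it is the Gram matrix of vectors $\mathbf z_a$.

Take orthonormal vectors $\mathbf f_1,\dots,\mathbf f_m,\mathbf h_0,\dots,\mathbf h_N$ orthogonal to all $\mathbf z_a$. The clean samples are $\mathbf z_a\pm\frac12\sqrt\rho\,\mathbf f_a$, of squared norm $1.5\ell$. The noisy samples are $\sqrt\alpha\,\mathbf h_0+\sqrt\beta\,\mathbf h_j$ for $j\in[N]$, where

$$\beta=\tfrac G2\log(d/p'),\qquad\alpha=\tfrac G2\log(p'/p)-1.5\ell>0 .$$

These $n$ points have the required costs, and they embed isometrically in $\mathbb R^n$.

**Step 3: the solution is close to the reference.** Give both samples of pair $a$ the multiplier $\gamma_a^\circ$, and give the noisy samples the multiplier $G$. Set $\lambda_i^\circ=\gamma_i^\circ\log P_{ii}^\circ$ and $\mathbf R=\mathbf P(\boldsymbol\gamma^\circ,\boldsymbol\lambda^\circ)$.

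The matrices $\mathbf R$ and $\mathbf P^\circ$ agree on the diagonal, between adjacent pairs and on the noisy block. The other entries contribute to the right side of Lemma 1(c) as follows.

- Within a pair, $R_{ij}=se^{-\rho/\gamma_a^\circ}$. The total contribution is $O(n\rho^2)$.
- At cyclic distance $2$, we have $\mathrm{kl}(0|R_{ij})=R_{ij}\le e^{-4.8\ell/2.1}$. The total is $O(ne^{-2.28\ell})$.
- At larger cyclic distances, $R_{ij}\le e^{-6\ell/2.1}$. The total is $O(n^2e^{-2.85\ell})$.
- Between the batches, $\log(R_{ij}/p)=\gamma_a^\circ\log(s/p)/(G+\gamma_a^\circ)=O(\log n/G)$. The total is $O(n^2p\log^2n/G)=O(n\log n/G)$.

Since $n\le e^{\ell/3}$, the matrix $\mathbf P=\mathbf P^{\mathrm{se}}$ satisfies

$$\big(\sqrt{P_{ij}}-\sqrt{R_{ij}}\big)^2=O(ne^{-2.28\ell})\quad\text{for all }i,j.\tag{2}$$

On the diagonal, between adjacent pairs and on the noisy block, $R_{ij}\gtrsim e^{-1.01\ell}$. As $ne^{-1.27\ell}\le n^{-2.8}$, these entries satisfy

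$$P_{ij}=P_{ij}^\circ\big(1+O(n^{-1.4})\big).\tag{3}$$

**Step 4: the bandwidths.** Let $i$ be in pair $a<m$ and $j$ in pair $a+1$. Equations (KKT) and (3) give

$$\gamma_i^\star+\gamma_j^\star=2-(-1)^a\tau+O(n^{-1.4}).\tag{4}$$

Choose any one sample from each pair, and denote the sample chosen from pair $a$ simply by $a$. Subtracting consecutive instances of (4) gives

$$\gamma^\star_{a+2}-\gamma^\star_a=2(-1)^a\tau+O(n^{-1.4})\qquad(a\le m-2).\tag{5}$$

By (2), $P_{a,a+2}=O(e^{-1.94\ell})$. Lemma 1(b) then gives $\gamma_a^\star+\gamma_{a+2}^\star\le4.8/1.94+o(1)<2.48$. Together with (5) and (4), this places every clean bandwidth in $[\frac34,\frac54]$.

For distinct noisy samples, (KKT) and (3) give $\gamma_i^\star+\gamma_j^\star=(2+o(1))G$. Applying this to the three pairs within a triple shows that each noisy bandwidth is $(1+o(1))G$. Hence $\boldsymbol\gamma^\star>0$.

Summing (5) over even $a$ gives

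$$\gamma^\star_{3m/4}-\gamma^\star_{m/4}=\tfrac1{20}+O(n^{-0.4}).\tag{6}$$

**Step 5: indistinguishability.** We claim that after $t<m/8$ sweeps, all samples in the pairs $2t<a\le m-2t$ have the same state. This holds for $t=0$.

Suppose it holds for $t$, with common state $\sigma$, and let $i$ be in a pair with $2t+2<a\le m-2t-2$. This sample is not incident to the long edge. Its multiset consists of:

- the state $\sigma$ once at cost $0$, once at cost $\rho$, four times at cost $\ell$ and four times at cost $2.4\ell$;
- all clean states except ten copies of $\sigma$, at cost $3\ell$;
- all noisy states, at one common cost.

This multiset does not depend on $i$, which proves the claim.

Since $1+\kappa<3\log_2\xi$, we have $n/(50\log_2\xi)<m/8$ for large $n$. So all samples in the pairs $m/4,\dots,3m/4$ end in the same state. On these samples, $\hat\gamma_i$ is constant and $\hat P_{ij}$ depends only on $C_{ij}$.

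**Step 6: the errors.** For (i), equation (6) and the bound $\gamma^\star_{3m/4}\le\frac54$ give

$$\gamma^\star_{3m/4}/\gamma^\star_{m/4}\ge\tfrac{25}{24}-o(1)>1.02^2.$$

No single number is within a factor $1.02$ of both bandwidths.

For (ii), equation (KKT) gives

$$\log(s/P_{a,a+2})=\frac{4.8\ell}{\gamma_a^\star+\gamma_{a+2}^\star}+o(1).$$

For $a=m/4$ and $a=3m/4-2$, the denominators are at most $2.5$ and differ by $0.1+o(1)$. The logarithms of the two entries therefore differ by at least $(0.0768-o(1))\ell>\ell/15$. The algorithm outputs the same value for both.

For (iii), we have $w_1\ge e^{-\ell}=n^{-3}$ and $w_2/w_1\le e^{-\ell\tau}$. By (3), the entries on two consecutive edges in the middle of the cycle differ by at least

$$sw_1\big(1-e^{-\ell\tau}-O(n^{-1.4})\big)\gtrsim n^{-4}\log n.$$

This exceeds $2n^{-4}$ for large $n$, and again the algorithm outputs the same value for both. ∎

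### A.4 Proof of Proposition 4

Write $\mathbf P=\mathbf P^{\mathrm{se}}$ and $\boldsymbol\gamma=\boldsymbol\gamma^\star$. Asymptotics are as $M\to\infty$, uniformly over configurations with $m^2\le M$. Note that $n=\xi m$ and $r_a^4=e^{-T(1+a/M)}$.

For $a\ne b$, the number $c_{ab}=\|\mathbf y_a-\mathbf y_b\|^2$ equals $1$ or is at least $3$. Costs between $S_a$ and $S_b$ are $c_{ab}(1+O(r_1))$. Off-diagonal costs within $S_a$ are $\asymp r_a^2$.

For $i,j\in S_a$, define

$$v_{ij}=\xi P_{ij}-1,\qquad\mu_i=\sum_{k\notin S_a}P_{ik},\qquad e_i=\sum_{k\notin S_a}\eta(P_{ik}).$$

Put $E_a=\max_{i\in S_a}e_i$ and $\Gamma_a=\max_{i\in S_a}\gamma_i=2g_a/T$.

**Step 1: the groups are nearly uniform.** The matrix that is uniform on each group is feasible and has cost $O(mr_1^2)$. So the total mass of $\mathbf P$ between groups is at most $r_1$. It follows that $\mu_i\le4e_i/T$ and $E_a\le n\eta(r_1)=o(1)$.

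For $i\in S_a$, direct expansion gives

$$\sum_k\eta(P_{ik})-\log\xi=e_i+\mu_i(1-\log\xi)-\sum_{j\in S_a}\mathrm{kl}(P_{ij}|1/\xi).$$

The left side is nonnegative, and it vanishes if $\gamma_i>0$. Since $v_{ij}\in[-1,\xi-1]$, the last sum is $\asymp\sum_jv_{ij}^2$. Therefore

$$\sum_{j\in S_a}v_{ij}^2\lesssim e_i,\qquad\text{with }\asymp\text{ in place of }\lesssim\text{ if }\gamma_i>0.\tag{7}$$

In particular, all entries within a group are $(1+o(1))/\xi$. Lemma 1(b) now gives $\Gamma_a>0$. For $i,j$ in different groups, it also gives

$$P_{ij}\asymp\exp\Big(-\frac{2C_{ij}}{\gamma_i+\gamma_j}\Big),\tag{8}$$

where both sides are zero if $\gamma_i+\gamma_j=0$. Each site has a neighbor, and these entries are at most $r_1\le e^{-T/4}$. Hence $\Gamma_a\lesssim1/T$, that is, $g_a=O(1)$.

**Step 2: the entropy that a group draws from outside.** We show that

$$E_a\asymp r_a^4/\Gamma_a^2.\tag{9}$$

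Apply (KKT) to two samples of $S_a$ and use (7). This gives $r_a^2\lesssim\Gamma_a\sqrt{E_a}$, which is the lower bound in (9). In particular, $E_a\gtrsim r_a^4$.

For the upper bound, let $i_*\in S_a$ have $\gamma_{i_*}=\Gamma_a$. For $i\in S_a$ and $j\notin S_a$, equation (8) gives $P_{ij}\lesssim P_{i_*j}^{\,1-O(r_1)}$. If $P_{i_*j}\ge r_a^{20}$, this is $O(P_{i_*j})$, because $r_1T=o(1)$. Otherwise it is $O(r_a^{10})$.

Thus $e_i\lesssim e_{i_*}+n\eta(r_a^{10})$. The last term is $o(E_a)$, so $e_{i_*}\asymp E_a$.

Put $u_i=\gamma_i\log(1+v_{ii})$. For all $i,j\in S_a$, including $i=j$, we have

$$(\gamma_i+\gamma_j)\log(1+v_{ij})=u_i+u_j-2C_{ij}.$$

Multiply by $v_{ij}$ and sum. Since $\sum_jv_{ij}=-\xi\mu_i$,

$$\sum_{i,j\in S_a}(\gamma_i+\gamma_j)v_{ij}\log(1+v_{ij})=-2\xi\sum_{i\in S_a}u_i\mu_i-2\sum_{i,j\in S_a}C_{ij}v_{ij}.$$

Every term on the left is nonnegative, and by (7) row $i_*$ alone contributes $\gtrsim\Gamma_aE_a$. The right side is $O(\Gamma_aE_a^{3/2}+r_a^2\sqrt{E_a})$. As $E_a=o(1)$, we obtain $\Gamma_a\sqrt{E_a}\lesssim r_a^2$. This proves (9).

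We can now estimate the cut weight. Step 1 gives $W_a\lesssim E_a/T$. Conversely, entries below $r_a^{10}$ contribute $o(E_a)$ to each $e_i$, while larger entries satisfy $\eta(P_{ij})\lesssim TP_{ij}$. Hence

$$W_a\asymp E_a/T\asymp Tr_a^4/g_a^2.$$

**Step 3: an equation for the bandwidths.** Let $\pi_a$ be the largest entry between $S_a$ and its complement. Then $\eta(\pi_a)\le E_a\le n\eta(\pi_a)$. Since $E_a\gtrsim r_a^4$, this gives $\log(1/\pi_a)=O(T)$, and then

$$\log(1/\pi_a)=\log(1/E_a)+O(\log M).$$

On the other hand, (8) gives $\log(1/\pi_a)=T\varphi_a+O(1)$, where

$$\varphi_a=\min_{b\ne a}\frac{c_{ab}}{g_a+g_b}.$$

Combining these estimates with (9) yields

$$\varphi_a=1+\frac aM+\frac{2\log g_a+O(\log M)}T.\tag{10}$$

Recall that $T\asymp M^2$, so $(\log M)/T=o(1/M)$.

**Step 4: the greedy rule.** Put $\delta=2m/M$. We derive two facts from (10).

First, $g_a+g_b\le1$ whenever $a$ and $b$ are neighbors. Otherwise, say $g_a\ge g_b$. Then $g_a>\frac12$ and $\varphi_a<1$, which contradicts (10). Since every site has a neighbor, it follows that $g_a\le1$ for all $a$.

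Second, every site $a$ has a neighbor $b$ such that

$$g_a+g_b\ge1-\delta,\qquad\text{and either } b<a\text{ or }g_b\le\delta.\tag{11}$$

Indeed, let $b$ attain the minimum defining $\varphi_a$. By (10), $\varphi_a\le1+\delta<\frac32$. As $g_a+g_b\le2$, this forces $c_{ab}=1$ and $g_a+g_b\ge1-\delta$. We also have $\varphi_b\le\varphi_a$. If $b>a$, then (10) gives

$$g_b\le g_a\exp\Big(-\frac{T}{2M}+O(\log M)\Big)\le4^{-M}M^{O(1)}\le\delta.$$

We now prove $|g_a-\mathbb 1_{a\in I}|\le2a\delta$ by induction on $a$.

If $a\notin I$, it has a neighbor $b<a$ in $I$, and $g_a\le1-g_b\le2b\delta$.

If $a\in I$, take $b$ from (11). Either $g_b\le\delta$, or $b<a$, in which case $b\notin I$ and $g_b\le2b\delta$. In both cases $g_a\ge1-2a\delta$.

Since $2m\delta=4m^2/M$, the proof is complete. ∎

### A.5 Proof of Theorem 5

In a NOR circuit, a gate has value $1$ exactly when none of its inputs has value $1$. We use two published facts.

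- Evaluating a topologically ordered NOR circuit is P-complete under logarithmic-space reductions [7].
- A crossing of two wires can be replaced by a fixed planar NOR circuit [5, 14].

As in [2], the gates of value $1$ form the greedy independent set of the underlying graph in any topological order. We first realize this graph in the triangular lattice.

**Tiles.** Lay out a given circuit as a triangular array of tiles $(s,t)$, for gates $s\le t$. Row $s$ carries the value of gate $s$ to the right. Column $t$ carries a bit downwards, starting from $0$.

For $s<t$, tile $(s,t)$ passes the row bit on. It replaces the column bit by the OR of the two bits if $s$ is an input of $t$, and otherwise passes it on unchanged. Tile $(t,t)$ negates the column bit and sends it along row $t$.

There are finitely many tile types. Each is a fixed planar NOR circuit whose ports are gates shared with adjacent tiles. Implementing fan-out by trees of double negations makes the maximum degree three.

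**Drawing.** Draw each tile type along a sufficiently fine honeycomb, with ports at common positions and wires on internally disjoint paths. Scale so that each honeycomb edge is a straight run of ten steps of the triangular lattice. Runs meet at $120^\circ$, so only consecutive lattice points on them are at distance $1$.

On each wire, choose one run and replace its middle two steps $z,z$ by the three steps $e^{i\pi/3}z,\ z,\ e^{-i\pi/3}z$, in complex notation. The displacement is unchanged, and no unit distance between nonconsecutive points appears.

Every wire now has an even number of interior points. Viewed as one-input NOR gates, they transmit its value unchanged. Order the tiles row by row, and order the points within each tile topologically, assigning each port to the earlier tile.

This produces, in logarithmic space, sites $\mathbf y_1,\dots,\mathbf y_m$, none of them isolated. It also produces a site $a$ that belongs to $I$ exactly when the circuit outputs $1$.

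**Reduction.** Apply Proposition 4 with $n=\xi m$ and $M=A'n^{2\lceil c\rceil+3}$, where $A'$ is a large integer depending on $\xi$. In lattice coordinates, a squared distance has the form $\alpha^2+\alpha\beta+\beta^2$. The costs are therefore dyadic rationals of polynomial length, computable in logarithmic space.

If $a\in I$, then $g_a\ge\frac12$ and $W_a\lesssim Tr_a^4$. If $a\notin I$, then $g_a\le4m^2/M$ and $W_a\gtrsim(M/m^2)^2\,Tr_a^4$.

For each quantity, the two cases are separated by a factor larger than $4n^{2c}$. Comparing an $n^c$-approximation of $\max_{i\in S_a}\gamma_i^\star$, or of $W_a$, with a suitable power of two decides the output of the circuit. ∎

## References

[1] D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

[2] S. A. Cook. A taxonomy of problems with fast parallel algorithms. *Information and Control*, 64, 1985.

[3] D. Dobkin, R. J. Lipton and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8, 1979.

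[4] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

[5] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9, 1977.

[6] L. M. Goldschlager, R. A. Shaw and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21, 1982.

[7] R. Greenlaw, H. J. Hoover and W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

[8] M. Grohe, K. Kersting, M. Mladenov and E. Selman. Dimension reduction via colour refinement. arXiv:1307.5697, 2013.

[9] K. He. Dimension-free Sinkhorn for optimal transport: bypassing extremal costs. arXiv:2604.03787, 2026.

[10] K. He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963, 2026.

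[11] G. Hinton and S. Roweis. Stochastic neighbor embedding. *NeurIPS*, 2002.

[12] P. A. Knight, D. Ruiz and B. Uçar. A symmetry preserving algorithm for matrix scaling. *SIAM Journal on Matrix Analysis and Applications*, 35, 2014.

[13] B. Landa, R. R. Coifman and Y. Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM Journal on Mathematics of Data Science*, 3, 2021.

[14] W. F. McColl. Planar crossovers. *IEEE Transactions on Computers*, C-30, 1981.

[15] S. Miyano. The lexicographically first maximal subgraph problems: P-completeness and NC algorithms. *Mathematical Systems Theory*, 22, 1989.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] H. Van Assel, T. Vayer, R. Flamary and N. Courty. SNEkhorn: dimension reduction with symmetric entropic affinities. *NeurIPS*, 2023. arXiv:2305.13797.

[18] H. Van Assel, T. Vayer, R. Flamary and N. Courty. Optimal transport with adaptive regularisation. arXiv:2310.02925, 2023.

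[19] L. van der Maaten and G. Hinton. Visualizing data using t-SNE. *Journal of Machine Learning Research*, 9, 2008.

[20] M. Vladymyrov and M. Á. Carreira-Perpiñán. Entropic affinities: properties and efficient numerical computation. *ICML*, 2013.

[21] G. Wang. Sharp O(1/k) convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973, 2026.
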